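Claude

*Autonomous unpublished manuscript*

*Article*

# The Number of Clusters in the Elastic Information Bottleneck

**Abstract:** The elastic information bottleneck (EIB) selects a representation $T$ by minimizing $(1-\alpha)H(T)+\alpha I(X;T)-\beta I(Y;T)$. It connects the deterministic information bottleneck ($\alpha=0$) with the information bottleneck ($\alpha=1$). Its generalization guarantees depend on the number of clusters, which the objective chooses by itself. In this paper, we determine the worst case of this number over all sources with $k$ labels, however large the instance space is. Let $\beta>1$, $0\le\alpha<1$, $\ell=\log\frac{e}{1-\alpha}$ and $R=1+\sqrt{\beta(k+\ell)}/k$, and suppose that $\ell\le k$ or $\ell\log^2\ell\le\beta$. Then every globally optimal encoder has at most $(CR)^{k-1}$ clusters, and for some source every optimal encoder needs $(cR)^{k-1}$ clusters to cover more than half of its probability. The constants $c$ and $C$ are absolute. For fixed $k$, the order is therefore $(\beta\ell)^{(k-1)/2}$. Outside this range, we prove an upper bound that remains polylogarithmic in $1/(1-\alpha)$. Within the range, we also obtain matching bounds on the worst-case generalization gap of classifiers built on a fixed optimal representation.

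## 1. Introduction

A central task in representation learning is to compress an instance $X$ into a feature $T$ that still predicts a label $Y$. The information bottleneck (IB) [1] measures compression by $I(X;T)$, and the deterministic information bottleneck (DIB) [2] measures it by $H(T)$. Both belong to the family

$$L(T)=(1-\alpha)H(T)+\alpha I(X;T)-\beta I(Y;T),\qquad 0\le\alpha\le1,\quad\beta>1. \tag{1}$$

Strouse and Schwab [2] introduced this family as a tool for solving DIB. Ni, Lan, Liu and Ma [3] proposed it for transfer learning under the name elastic information bottleneck (EIB).

The argument of [3] is that a larger $\alpha$ reduces the discrepancy between domains and increases the source generalization gap (SG). The evidence on SG is a comparison of their upper bound with that of Shamir et al. [4]. Both bounds contain the size of the representation alphabet as a free parameter. However, Ni et al. observe that the entropy term empties some clusters, so this size is really a function of $\alpha$, $\beta$ and the source. They leave the choice of $\alpha$ and $\beta$ open. To know what a larger $\alpha$ costs, one has to know this function.

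Earlier work on alphabet size falls into three groups. The first gives exact bounds in terms of the instance space. For IB at a prescribed rate, $|\mathcal X|+1$ symbols suffice [5], and this is tight unless $X$ is binary [6,7]. Such bounds say little about images or continuous instances. The second group gives approximate bounds in terms of the label space, as in Hirche and Winter [8]. These do not constrain the exact optimizer. The third group concerns related problems whose optimizers become finite by themselves: rate–distortion [9], entropy-constrained quantization [10] and nonparametric maximum likelihood [11]. Separately, Still and Bialek [12] choose the number of clusters by correcting for sampling bias. We know of no earlier source-independent determination of the size of EIB optimizers.

There are two difficulties. First, as $\alpha$ approaches one, clusters overlap heavily. Merging nearby clusters then gives only a bound that is polynomial in $1/(1-\alpha)$. Second, cluster and label probabilities can range over arbitrarily many orders of magnitude. A rare cluster contributes almost nothing to the objective, but it still has to be counted. Our main tool is a determinant inequality in which the cluster probabilities cancel. We combine it with a local polynomial approximation that remains valid near the boundary of the simplex.

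Write $k$ for the number of labels, and put

$$\ell=\log\frac{e}{1-\alpha},\qquad R=1+\frac{\sqrt{\beta(k+\ell)}}{k}.$$

Our bounds match under the condition

$$\ell\le k\qquad\text{or}\qquad \ell\log^2\ell\le\beta. \tag{2}$$

This condition always holds for DIB. For large $\beta$, it allows $1-\alpha$ to be as small as $\exp(1-\beta/\log^2\beta)$. For globally optimal encoders with $\alpha<1$, we prove the following.

- Under (2), the worst-case number of clusters lies between $(cR)^{k-1}$ and $(CR)^{k-1}$, with absolute constants. Nothing is assumed about $|\mathcal X|$ or about minimum probabilities.
- Without (2), the number of clusters is still at most polylogarithmic in $1/(1-\alpha)$ for fixed $k$ and $\beta$. Exponential growth in $k$ is unavoidable for every $\beta\ge2$.
- Under (2) and for fixed $k$, the worst-case SG on a fixed optimal representation with $m$ samples has order $\min\{1,(\beta\ell)^{(k-1)/4}m^{-1/2}\}$.

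## 2. Problem Formulation

A *source* is a distribution of $(X,Y)$, where $X$ takes values in a standard Borel space and $Y\in\{1,\dots,k\}$, $k\ge2$. Throughout, $\beta>1$, $0\le\alpha<1$, and logarithms are natural. We write

$$\varepsilon=1-\alpha,\qquad d=k-1,\qquad n=k+\ell .$$

The letters $c,C$ and the notation $O(\cdot)$ refer to absolute positive constants.

An *encoder* is a channel $p_t(x)=p(t|x)$ with a countable alphabet and $H(T)<\infty$, where $Y\leftrightarrow X\leftrightarrow T$. It is *optimal* if it minimizes (1) among all encoders. A *cluster* is a symbol with $q_t=\mathbb P(T=t)>0$. Let $N(T)$ be the number of clusters, and let $N_{1/2}(T)$ be the least number of clusters whose total probability exceeds $1/2$. We study

$$N(\alpha,\beta,k)=\sup\{N(T):T\text{ is optimal for some source with }k\text{ labels}\}.$$

Let $\nu_t$ be the law of $X$ given $T=t$. It is convenient to rescale the label distributions:

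$$s=s(x)=\beta\,p(\cdot|x),\qquad \lambda_t=\beta\,p(\cdot|t)=\int s\,d\nu_t .$$

For nonnegative vectors or scalars, put $|a|=\sum_ya_y$ and $D(a\|b)=\sum_y\big(a_y\log\frac{a_y}{b_y}-a_y+b_y\big)$. For scalars,

$$(\sqrt a-\sqrt b)^2\le D(a\|b)\le\frac{(a-b)^2}{b},\qquad\text{and}\qquad D(a\|b)\le4(\sqrt a-\sqrt b)^2\ \text{ if }a\le b. \tag{3}$$

A *codebook* is a finite family of pairs $(a_j,\gamma_j)$ with $a_j>0$ and $\gamma_j\in[0,\infty)^k$. Its score $A$ and its cost $J$ are

$$A(x)=\Big\|\big(a_je^{-D(s(x)\|\gamma_j)}\big)_j\Big\|_{1/\alpha},\qquad J=\sum_ja_j-1-\mathbb E\log A(X).$$

The norm is the maximum when $\alpha=0$.

**Proposition 1** (Optimal encoders). *Optimal encoders exist, and each has finitely many clusters. The codebook $(q_t,\lambda_t)_t$ of an optimal encoder minimizes $J$. Almost surely, its score satisfies*

$$p_t(x)^\alpha A(x)=q_te^{-D(s(x)\|\lambda_t)} \tag{4}$$

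*whenever $p_t(x)>0$, and for every cluster $t$ if $\alpha>0$.*

Equation (4) is the self-consistent equation of [2,3]. The proposition is proved in Appendix A.1.

## 3. Main Results

### 3.1. Upper Bound on the Number of Clusters

The closest previous result that does not depend on $|\mathcal X|$ is approximate.

**Theorem 1** (The previous bound [8]). *For finite $\mathcal X$ and $0<\delta\le1/2$, restricting an IB encoder to $(3/\delta)^k$ symbols lowers the best value of $I(Y;T)$ at any given rate by $O(\delta\log(k/\delta))$.*

Our bound applies to exact optimizers. It rests on two properties: each cluster is localized, and the laws of different clusters are far from linearly dependent.

**Lemma 1.** *For every cluster $t$ of an optimal encoder and every $z\ge0$,*

$$\nu_t\big(D(s\|\lambda_t)\ge13k+2z\big)\le e^{1-z}.$$

**Lemma 2.** *For an optimal encoder, put $\Gamma(t,t')=\int p_{t'}\,d\nu_t$. For every set $S$ of clusters, the principal submatrix $\Gamma_S$ satisfies*

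$$\det\Gamma_S\ge\varepsilon^{|S|}. \tag{5}$$

*Consequently, if all $\nu_t$, $t\in S$, lie within $L_1$ distance $\delta<\varepsilon^2/2$ of a linear space of finite signed measures of dimension at most $K$, where $K\geq 1$, then $|S|<2K$.*

**Theorem 2** (Upper bound). *For all $k\ge2$, $\beta>1$ and $0\le\alpha<1$,*

$$N(\alpha,\beta,k)\le\begin{cases}(CR)^{k-1},&\ell\le k,\\[2pt] \Big(C\,\dfrac{\sqrt{\beta\ell}+\ell\log\ell}{k}\Big)^{k-1},&\ell>k.\end{cases}$$

**Proof sketch.** We divide the vectors $\sqrt{\lambda_t}$ into cells of side $\sqrt{n/k}$. There are about $(1+\sqrt{\beta/n})^{d}$ cells. By Lemma 1, the clusters in one cell are concentrated on a common region.

Suppose that $\ell>k$. By (4), the laws $\nu_t$ form an exponential family. On the common region, polynomials of degree $O(n)$ approximate their densities with error $e^{-5n}$. These polynomials form a space of dimension $(Cn/k)^d$, and Lemma 2 bounds the number of clusters in the cell by twice this dimension. Cells at the boundary of the simplex must be subdivided, which produces the term $\ell\log\ell$.

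If $\ell\le k$, we show directly that a cell contains $e^{O(k)}$ clusters. Appendix A.2 gives the full proof. □

### 3.2. Lower Bound on the Number of Clusters

The upper bound counts every cluster, however rare. The lower bound holds even when rare clusters are ignored.

**Theorem 3** (Lower bound). *For all $k\ge2$, $\beta>1$ and $0\le\alpha<1$, there is a source with finite $\mathcal X$ for which every optimal encoder satisfies*

$$N_{1/2}(T)\ge\max\Big\{2,\ \Big(c\,\frac{\sqrt{\beta\,(k+\min\{\ell,\beta\})}}{k}\Big)^{k-1}\Big\}.$$

**Proof sketch.** In the main construction, an instance records about $\beta$ independent labels drawn from a hidden distribution. An optimal encoder must reproduce the law of this record with an error that is exponentially small in $\min\{\ell,\beta\}$. Its decoders must then imitate the hidden distribution on all bounded trigonometric polynomials of a certain bandwidth. Fejér kernels show that a small set of decoders cannot carry much probability. The details are in Appendix A.3. □

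Together, the two theorems give our main result.

**Theorem 4** (Number of clusters). *Let $k\ge2$, $\beta>1$ and $0\le\alpha<1$ satisfy (2). Then*

$$(cR)^{k-1}\le N(\alpha,\beta,k)\le(CR)^{k-1}.$$

*For a suitable finite source, the lower bound holds for $N_{1/2}(T)$ of every optimal encoder.*

**Proof.** If $\ell>k$, then (2) gives $\ell\log\ell\le\sqrt{\beta\ell}$ and $\ell=O(\beta)$. So Theorem 2 gives $(CR)^{k-1}$ in both cases, and in both cases $k+\min\{\ell,\beta\}\ge c(k+\ell)$. Now apply Theorem 3, using $\max\{1,ca\}\ge c(1+a)/2$ for $c\le1$. □

For fixed $\alpha$ and $\beta$ and large $k$, the lower bound in Theorem 4 is trivial. The next result shows that the exponential upper bound is of the right kind there too.

**Proposition 2.** *For all $\beta\ge2$ and $0\le\alpha<1$, we have $N(\alpha,\beta,k)\ge2^{\lfloor k/16\rfloor}$.*

### 3.3. Source Generalization of DIB and EIB

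We now turn to the SG term in the target error decomposition of [3]. Fix an encoder, and let $h_0(t)$ be a most likely label of cluster $t$. The error of a classifier $h$ is $\mathrm{err}(h)=\mathbb P(h(T)\ne h_0(T))$. Let $\widehat{\mathrm{err}}(h)$ be its empirical error on $m$ independently sampled representations. We allow every map $h$ from clusters to labels and put

$$\mathrm{SG}_m(T)=\mathbb E\sup_h\big|\widehat{\mathrm{err}}(h)-\mathrm{err}(h)\big|.$$

**Theorem 5** (Generalization gap). *Under the assumptions of Theorem 4, for every $m\ge1$,*

$$c\min\Big\{1,\sqrt{\frac{(cR)^{k-1}}{m}}\Big\}\le\sup\mathrm{SG}_m(T)\le\min\Big\{1,\sqrt{\frac{(CR)^{k-1}}{m}}\Big\},$$

*where the supremum is over sources with $k$ labels and their optimal encoders.*

The proof is in Appendix A.4. The bounds in [3,4] concern a proxy for this gap, namely the estimation error of $I(Y;T)$. They are one-sided and involve minimum probabilities. Theorem 5 is two-sided, so it can be used to compare objectives, as in Table 1.

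**Table 1.** Worst-case orders for fixed $k$, under (2) and for large $m$.

| Quantity | DIB | EIB |
| --- | --- | --- |
| Number of clusters | $\beta^{(k-1)/2}$ | $(\beta\ell)^{(k-1)/2}$ |
| Source generalization gap | $\beta^{(k-1)/4}m^{-1/2}$ | $(\beta\ell)^{(k-1)/4}m^{-1/2}$ |

Moving from DIB towards IB therefore does increase the worst-case gap, in agreement with [3]. The increase is very slow. For fixed $k$, the two parameters act only through the product $\beta\log\frac e{1-\alpha}$, up to constant factors. In particular, every fixed $\alpha<1$ has the same order as DIB when $\beta$ is large.

## 4. Conclusions and Future Work

Under condition (2), we have determined $N(\alpha,\beta,k)^{1/(k-1)}$ up to absolute constants, and with it the worst-case generalization gap of classifiers on an optimal representation. This tells us which parameters a given sample can support. For fixed $k$ and within (2), the gap tends to zero uniformly over sources exactly when $(\beta\ell)^{(k-1)/2}=o(m)$.

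Our results have three limits. The bounds do not match in general when (2) fails, and they do not cover $\alpha=1$. They concern global optimizers, whereas an iterative algorithm may stop at a local one. Finally, Theorem 5 treats a fixed encoder, and does not cover an encoder trained on the sample that is used to evaluate the classifier.

## Appendix A. Missing Proofs

### Appendix A.1. Properties of Optimal Encoders

**Proof of Proposition 1.** Consider two clusters $t,t'$ of total probability $a$. Put $\theta=q_t/a$, and let $\delta$ be the total variation distance between their label distributions. Given $T\in\{t,t'\}$, the channel from $T$ to $Y$ is a degraded erasure channel with erasure probability $1-\delta$. Merging the two clusters therefore lowers $I(Y;T)$ by at most $a\delta h_2(\theta)$, where $h_2$ is the binary entropy. It lowers $H(T)$ by $ah_2(\theta)$ and does not raise $I(X;T)$. Hence it strictly lowers $L$ if $\delta<\varepsilon/\beta$. By compactness of the simplex, an encoder with no such pair has at most $N_0$ clusters, for some finite $N_0=N_0(\alpha,\beta,k)$.

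Merging the tail of a countable alphabet changes $L$ by an arbitrarily small amount. Repeated merging of pairs then shows that $\inf L$ may be taken over encoders with $N_0$ symbols. These form a weakly compact subset of $L_2(\mathbb P)^{N_0}$. On this set, $H(T)$ and $I(Y;T)$ are weakly continuous. The functional $-H(T|X)$ is convex and norm continuous, hence weakly lower semicontinuous. So $L=H(T)-\alpha H(T|X)-\beta I(Y;T)$ attains its minimum.

For a codebook and an encoder on the same index set,

$$\begin{aligned}L(T)+\beta I(X;Y)&=\mathbb E\big[\alpha\log p_T(X)-\log q_T+D(s\|\lambda_T)\big]\\&\le\sum_ja_j-1+\mathbb E\big[\alpha\log p_T(X)-\log a_T+D(s\|\gamma_T)\big].\end{aligned} \tag{A1}$$

Indeed, the difference is $D(q\|a)+\sum_tq_tD(\lambda_t\|\gamma_t)$. By the Gibbs variational principle, the minimum of the last line over encoders is $J$. Thus $J\ge\min L+\beta I(X;Y)$ for every codebook. The codebook of an optimal encoder gives equality, and (4) is the equality condition in the Gibbs principle. □

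From now on, $A$ denotes the score of a fixed optimal encoder.

**Lemma A1** (Three modifications). *Let $t$ be a cluster and $\gamma\in[0,\infty)^k$.*

1. *(Insertion) For $\delta>0$, we have $\mathbb P\big(e^{-D(s\|\gamma)}\ge eA/\delta\big)\le\delta$.*
2. *(Raising) Suppose that $\gamma\ge\lambda_t$ in every coordinate, and put $\Delta=|\gamma|-\beta$. Let $A'$ be the score after $(q_t,\lambda_t)$ is replaced by $(q_te^\Delta,\gamma)$. Then $A'\ge A$ and $\mathbb E\log(A'/A)\le q_t(e^\Delta-1)$.*
3. *(Splitting) For $z\ge0$, we have $\nu_t\big(D(s\|\lambda_t)-D(s\|\gamma)\ge z\big)\le e^{1-z}$.*

**Proof.** (1) Add $(\delta,\gamma)$ to the codebook. The new score satisfies $A'\ge\max\{A,\delta e^{-D(s\|\gamma)}\}$, and minimality of $J$ gives $\mathbb E\log(A'/A)\le\delta$. Apply Markov's inequality.

(2) For fixed $s$, the quantity $e^{|\gamma|-D(s\|\gamma)}$ is proportional to $\prod_y\gamma_y^{s_y}$, which is nondecreasing in $\gamma$. Hence $A'\ge A$. The second claim is the minimality of $J$.

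(3) Suppose that the event has $\nu_t$-probability $\theta>0$. On this event, replace the output $t$ by a new symbol. This leaves $H(T|X)$ unchanged and raises $H(T)$ by $q_th_2(\theta)\le q_t\theta\log(e/\theta)$. Assigning $\gamma$ to the new symbol in (A1) lowers the divergence term by at least $q_t\theta z$. Optimality gives $z\le\log(e/\theta)$. □

**Proof of Lemma 1.** For $j\in\{1,2,\dots\}^k$, put

$$\gamma^j=(j_y^2)_y,\qquad \pi_j=\prod_y\tfrac15\exp\Big(-\tfrac14\big(j_y-\sqrt{\lambda_{t,y}}\big)^2\Big).$$

Since $1+2\sqrt\pi<5$, we have $\sum_j\pi_j\le1$. By splitting and a union bound, outside an event of $\nu_t$-probability at most $e^{1-z}$,

$$D(s\|\lambda_t)<D(s\|\gamma^j)+z+\log(1/\pi_j)\quad\text{for all }j.$$

Take $j_y=\lfloor\sqrt{s_y}\rfloor+1$. By (3), $D(s\|\gamma^j)\le4k$ and $\log(1/\pi_j)\le k(\log5+\frac12)+\frac12D(s\|\lambda_t)$. Rearranging gives $D(s\|\lambda_t)<13k+2z$. □

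**Proof of Lemma 2.** The stochastic matrix $\Gamma(t,t')=\mathbb E[p_tp_{t'}]/q_t$ is self-adjoint on $L_2(q)$. Let $g$ be a unit eigenvector of $I-\Gamma$ with eigenvalue $\kappa$. For small real $\tau$, consider the encoder

$$p_t^\tau(x)=p_t(x)\Big[1+\tau\Big(g_t-\sum_{t'}g_{t'}p_{t'}(x)\Big)\Big].$$

Its cluster probabilities are $q_t(1+\tau\kappa g_t)$. At $\tau=0$, the second derivative of $H(T)$ is therefore $-\kappa^2$. The second derivative of $-\alpha H(T|X)$ is $\alpha\langle g,(I-\Gamma)g\rangle_q=\alpha\kappa$. The term $-\beta I(Y;T)$ is concave in $\tau$. Since the symmetric second difference of $L$ at a minimum is nonnegative, $\kappa^2\le\alpha\kappa$.

Thus $\kappa\le\alpha$, and the symmetric matrix $\mathbb E[p_tp_{t'}]/\sqrt{q_tq_{t'}}$ dominates $\varepsilon I$. It has the same principal minors as $\Gamma$, which proves (5).

For the consequence, suppose that $|S|\ge2K$, and pass to a subset of size $2K$. The map $\nu\mapsto(\int p_{t'}d\nu)_{t'\in S}$ is a contraction from $L_1$ to Euclidean space. So the rows of $\Gamma_S$ have norm at most one and lie within $\delta$ of a $K$-dimensional subspace. In an orthonormal basis adapted to that subspace, the squared norms of the first $K$ columns sum to at most $2K$, and those of the other columns sum to at most $2K\delta^2$. Hadamard's inequality and the arithmetic–geometric mean inequality give $|\det\Gamma_S|\le(2\delta)^K<\varepsilon^{2K}$. This contradicts (5). □

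### Appendix A.2. Upper Bound

**Proof of Theorem 2.** Put

$$r=\sqrt{n/k},\qquad\vartheta=e^{-10n},\qquad\eta=e^{-5n}.$$

Since $n\ge3$ and $\varepsilon\ge e^{3-n}$, we have $106k\vartheta\le\eta$ and $3\eta<\varepsilon^2/2$.

*Step 1. Cells.* The *cell* of a cluster $t$ consists of the data

$$i_y=\big\lfloor\sqrt{\lambda_{t,y}}/r\big\rfloor+1\quad(1\le y\le k),\qquad B=\{y:\lambda_{t,y}<\vartheta\}.$$

For a fixed cell, define $\gamma_y=(ri_y)^2$, $F=\{y:i_y=1\}\supseteq B$, and

$$\Omega=\Big\{x:\ D(s\|\gamma)\le208n,\ \ \sum_{y\in B}s_y\le\tfrac12\Big\}.$$

Let $t$ belong to the cell. If $s_y\ge\gamma_y$, then $D(s_y\|\gamma_y)\le D(s_y\|\lambda_{t,y})$. Otherwise (3) gives $D(s_y\|\gamma_y)\le8r^2+8D(s_y\|\lambda_{t,y})$. Hence $D(s\|\gamma)\le8n+8D(s\|\lambda_t)$. Lemma 1 with $z=6n$ and Markov's inequality now give

$$\nu_t(\Omega^c)\le e^{1-6n}+2k\vartheta\le\eta. \tag{A2}$$

Let $\tilde\lambda_{t,y}=\max\{\lambda_{t,y},\vartheta\}$ and $\tau_{t,y}=\log(\gamma_y/\tilde\lambda_{t,y})\in[0,11n]$. The function

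$$\phi_t(s)=D(s\|\gamma)-D(s\|\tilde\lambda_t)=\sum_y\big(\gamma_y-\tilde\lambda_{t,y}-s_y\tau_{t,y}\big)$$

is affine in $s$. We claim that, on $\Omega$,

$$\sum_{y\in F}s_y=O(n),\qquad\Big|\phi_t+\sum_{y\in F}s_y\tau_{t,y}\Big|=O(n). \tag{A3}$$

To see this, put $\delta_y=|\sqrt{s_y}-\sqrt{\gamma_y}|$, so that $\sum_y\delta_y^2\le208n$. For $y\in F$, we have $s_y\le2r^2+2\delta_y^2$ and $0\le\gamma_y-\tilde\lambda_{t,y}\le r^2$. For $y\notin F$, we have $\lambda_{t,y}\ge\gamma_y/4$, and the $y$th term of $\phi_t$ equals $(\gamma_y-s_y)\tau_{t,y}-D(\gamma_y\|\lambda_{t,y})$. In this case,

$$\tau_{t,y}\le\min\{2,\,4r/\sqrt{\gamma_y}\},\qquad|\gamma_y-s_y|\le\delta_y^2+2\delta_y\sqrt{\gamma_y},\qquad D(\gamma_y\|\lambda_{t,y})\le9r^2 .$$

So the term has absolute value $O(\delta_y^2+r^2)$. Summing over $y$ proves (A3). In particular, for an absolute $C_1\ge1$,

$$-\phi_t\le D(s\|\tilde\lambda_t)\le C_1n^2\quad\text{on }\Omega. \tag{A4}$$

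For $y\in F$, let $\bar\tau_y$ be the least of the numbers $1,2,4,\dots$ that is at least $\tau_{t,y}$. The *subcell* of $t$ consists of its cell and these numbers. Each $\bar\tau_y$ has $O(\log n)$ possible values.

*Step 2. Counting cells.* Group the clusters by a label at which $\lambda_t$ is largest. There are $k$ groups, and by symmetry we consider the label $k$. If $\lambda,\lambda'$ in this group share $i_1,\dots,i_d$, then

$$\big|\sqrt{\lambda_k}-\sqrt{\lambda'_k}\big|=\frac{\big|\sum_{y\le d}(\lambda_y-\lambda'_y)\big|}{\sqrt{\lambda_k}+\sqrt{\lambda'_k}}\le\sum_{y\le d}\big|\sqrt{\lambda_y}-\sqrt{\lambda'_y}\big|\le dr .$$

So $i_k$ has at most $k$ possible values. Since $\beta/k\le\lambda_k\le\beta$, the number $\bar\tau_k$, when it is defined, has at most $2k$ possible values. There are at most $2^k$ sets $B$. These factors together are at most $C^d$.

The integers $j_y=i_y-1$, $y\le d$, satisfy $\sum_yj_y^2\le\beta/r^2\le2d\beta/n$. If each zero entry carries $w$ further choices, the number of possibilities is at most

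$$e^d\Big(w+\sum_{j\ge1}e^{-j^2n/(2\beta)}\Big)^d\le e^d\big(w+2\sqrt{\beta/n}\big)^d.$$

Taking $w=1$ and $w=O(\log n)$, the numbers of occupied cells and subcells satisfy

$$\#\text{cells}\le\big(C(1+\sqrt{\beta/n})\big)^d,\qquad\#\text{subcells}\le\big(C(\log n+\sqrt{\beta/n})\big)^d. \tag{A5}$$

*Step 3. Very small label probabilities.* Put $\Delta_t=|\tilde\lambda_t|-\beta\in[0,k\vartheta]$ and

$$Q_t=q_te^{\Delta_t-D(s\|\tilde\lambda_t)}/A .$$

For $0<\rho\le1$, raise $\lambda_t$ to $\max\{\lambda_t,\rho\vartheta\}$ as in Lemma A1. The raised vector equals $\tilde\lambda_t$ outside $B$ and is at least $\rho\tilde\lambda_t$ on $B$. On $\Omega$, this gives

$$A'/A\ge\rho^{\sum_{y\in B}s_y}Q_t\ge\sqrt\rho\,Q_t.$$

On the other hand, $A'\geq A$ everywhere and $\mathbb E\log(A'/A)\le2k\rho\vartheta q_t$. Taking $\rho=e^2/z^2$ yields

$$\mathbb P(\Omega,\ Q_t\ge z)\le15k\vartheta\,q_t/z^2\le q_t/z^2\qquad(z\ge e). \tag{A6}$$

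*Step 4. The case $\ell\le k$.* Fix a cell, and let $W_t=\Omega\cap\{p_t\ge\varepsilon/2\}$. Inequality (5) for a single cluster says that $\int p_t\,d\nu_t\ge\varepsilon$. Together with (A2) and (4), it gives

$$\nu_t(W_t)\ge\varepsilon/4,\qquad A\le2q_t/\varepsilon\ \text{ on }W_t .$$

Let $S$ be the set of clusters in the cell with $a/2<q_t\le a$. On $\bigcup_{t\in S}W_t$, we have $A\le2a/\varepsilon$ and $e^{-D(s\|\gamma)}\ge e^{-208n}$. By insertion,

$$|S|\frac{a\varepsilon}8\le\sum_{t\in S}\mathbb E[p_t1_{W_t}]\le\mathbb P\Big(\bigcup_{t\in S}W_t\Big)\le\frac{2a}{\varepsilon}e^{1+208n}.$$

Thus $|S|\le e^{O(n)}$.

Next, let $t,t'$ belong to the cell. By (A4), on $W_t$ we have $Q_{t'}\ge z$, where $z=\varepsilon e^{-C_1n^2}q_{t'}/(2q_t)$. Either $z<e$, or (A6) gives $\varepsilon q_t/4\le\mathbb P(W_t)\le q_{t'}/z^2$. In both cases $q_{t'}/q_t\le e^{O(n^2)}$.

The probabilities of the clusters in the cell therefore occupy $O(n^2)$ dyadic intervals, so the cell contains $e^{O(n)}$ clusters. Since $n\le2k\le4d$ and $\sqrt{\beta/n}\le\sqrt{\beta n}/k$, (A5) proves the first bound of the theorem.

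*Step 5. The case $\ell>k$.* Now $\varepsilon<1/e$, so $1/\alpha<5/3$. Also $n\le2\ell$, so $\varepsilon n^2=O(1)$. Fix a subcell. We approximate its laws $\nu_t$ in three stages.

(a) Put $\tilde p_t=Q_t^{1/\alpha}\ge p_t$. Raising $\lambda_t$ to $\tilde\lambda_t$ gives $A'/A=(1+\tilde p_t-p_t)^\alpha$, by (4). Hence

$$\mathbb E\log(1+\tilde p_t-p_t)\le4k\vartheta q_t .$$

On $\{Q_t<e\}$ we have $\tilde p_t\le e^2$, and $a\le4\log(1+a)$ for $0\le a\le e^2$. So this event contributes at most $16k\vartheta q_t$ to $\mathbb E[\tilde p_t-p_t]$. Integrating (A6) gives $\mathbb E[Q_t^{5/3};\,\Omega,\,Q_t\ge e]\le90k\vartheta q_t$. With (A2), we obtain

$$\big\|\nu_t-q_t^{-1}\tilde p_t1_\Omega\,\mathbb P\big\|_1\le2\eta. \tag{A7}$$

(b) Put $V_t=Q_te^{-\phi_t}=q_te^{\Delta_t-D(s\|\gamma)}/A$ and $\omega_t=q_t^{-1}V_t^{1/\alpha}1_\Omega\,\mathbb P$. The approximating measure in (A7) is $e^{\phi_t/\alpha}\omega_t$. All the measures $\omega_t$ in the subcell are scalar multiples of a single measure $\omega$.

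We bound their masses. Insertion gives $\mathbb P(V_t\ge z)\le3q_t/z$ for all $z>0$. For $z\ge z_0=e^{6C_1n^2}$, (A4) and (A6) give $\mathbb P(\Omega,\,V_t\ge z)\le q_te^{2C_1n^2}/z^2$. Therefore

$$\omega_t(\Omega)\le\frac3\alpha\int_0^{z_0}z^{1/\alpha-2}\,dz+\frac53e^{2C_1n^2}\int_{z_0}^\infty z^{-4/3}\,dz=\frac{3z_0^{\varepsilon/\alpha}}\varepsilon+5\le e^{C_2n}, \tag{A8}$$

where the last step uses $\varepsilon n^2=O(1)$.

(c) Let $\Lambda(s)=\sum_{y\in F}s_y\bar\tau_y$, which depends only on the subcell. Since $(\bar\tau_y-1)/2\le\tau_{t,y}\le\bar\tau_y$, (A3) gives

$$-\Lambda-O(n)\le\phi_t\le-\Lambda/2+O(n)\quad\text{on }\Omega .$$

Let $\Omega'=\Omega\cap\{\Lambda\le C_3n\}$. For a large absolute $C_3$, we have $e^{\phi_t/\alpha}\le\eta e^{-C_2n}$ on $\Omega\setminus\Omega'$. On $\Omega'$, we have $|\phi_t/\alpha|=O(n)$. Hence the Taylor polynomial of the exponential of some degree $n'=O(n)$ approximates $e^{\phi_t/\alpha}$ on $\Omega'$ within $\eta e^{-C_2n}$. This is a polynomial in $s$, because $\phi_t$ is affine.

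By (A7) and (A8), every $\nu_t$ in the subcell lies within $3\eta$ of the space

$$\{g(s)1_{\Omega'}\,\omega:\ g\text{ a polynomial of degree at most }n'\}.$$

Since $s$ lies in the hyperplane $|s|=\beta$, this space has dimension at most $\binom{n'+d}{d}\le(Cn/k)^d$. By Lemma 2, the subcell contains fewer than $2(Cn/k)^d$ clusters. Multiplying by the number of subcells in (A5) gives

$$N(T)\le\Big(C\,\frac{n\log n+\sqrt{\beta n}}k\Big)^d .$$

As $n\le2\ell$ and $\ell>2$, this is the second bound. □

### Appendix A.3. Lower Bounds

We use Bernstein's inequality [13]: a periodic trigonometric polynomial with frequencies in $[-\xi,\xi]$ satisfies $\|f'\|_\infty\le\xi\|f\|_\infty$. Trigonometric moments have also been used to prove lower bounds for approximation by finite Gaussian mixtures [14].

**Lemma A2.** *Let $f$ be a real periodic trigonometric polynomial on $\mathbb R^d$ with frequencies in $[-\xi,\xi]^d$, where $\xi\le1$, and let $\|f\|_\infty\le1$. There is a function $g$ on $\{0,1,\dots\}^d$ with $|g(j)|\le(1+\xi^2)^{|j|}$ such that $\mathbb Eg(Z)=f(\lambda)$ whenever $Z$ has independent Poisson coordinates with means $\lambda_y$.*

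**Proof.** Put $g(j)=\big[\prod_y(1+\partial_y)^{j_y}f\big](0)$. For $f(\lambda)=e^{\mathrm i\langle\zeta,\lambda\rangle}$, this equals $\prod_y(1+\mathrm i\zeta_y)^{j_y}$, whose Poisson expectation is $f(\lambda)$. The identity follows in general by linearity.

Write $1+\partial_y=e^{\partial_y}\cdot(1+\partial_y)e^{-\partial_y}$. The first factor is a translation and preserves the supremum norm. By its power series and Bernstein's inequality, the second has operator norm at most $1+\sum_{i\ge2}(i-1)\xi^i/i!\le1+\xi^2$. □

**Proof of Theorem 3.** We give three sources and take the best one.

*First source.* Let $X=Y$ be uniform on two labels. Then $L\ge(1-\beta)I(Y;T)\ge(1-\beta)\log2$, with equality for $T=Y$. Every optimal $T$ therefore determines $Y$, and $N_{1/2}(T)\ge2$.

*Second source.* Take a maximal $8\sqrt k$-separated subset of $[0,\sqrt{\beta/d}]^d$. Comparing volumes, it has $M\ge(\sqrt{\beta/k}/40)^d$ points. Let $X$ be uniform on these points, with $s(x)=(x_1^2,\dots,x_d^2,\beta-\sum_yx_y^2)$.

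By Lemma 1 with $z=3$ and by (3), $\nu_t$ gives probability more than $1/2$ to the set $\{\|\sqrt s-\sqrt{\lambda_t}\|_2<4\sqrt k\}$. This set contains at most one instance. Hence $q_t\le2/M$ and $N_{1/2}(T)\ge M/4$.

Put $\ell'=\min\{\ell,\beta\}$. The second source proves the theorem when $\ell'\le C_*k$, for any fixed absolute $C_*$. We now assume that $\ell'>C_*k$, with $C_*$ large.

*Third source.* Put $b=\lfloor\beta/2\rfloor$, $\theta=\beta-2b\in[0,2)$ and $\rho=b/10$. An instance is a triple $x=(i,K,w)$. Here $i,K\in\{0,\dots,b\}$, and $w$ is a word of $2b$ labels whose first $i$ letters differ from $k$. For a label distribution $v$, define

$$P_v(x)=\frac{\theta(\theta+1)\cdots(\theta+i-1)}{i!}\cdot\frac{e^{-\rho}\rho^K}{K!}\cdot v_k^\theta\prod_{j=1}^{2b}v_{w_j}.$$

We use $0^0=1$, and we keep only $i=0$ if $\theta=0$. The variable $i$ accounts for the part $\theta$ of $\beta$. Let $s(x)$ be the vector of letter counts of $w$, with $\theta$ added to coordinate $k$. Then $|s(x)|=\beta$, and

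$$P_v(x)=\psi(x)\,e^{-D(s(x)\|\beta v)} \tag{A9}$$

for a positive function $\psi$ that does not depend on $v$.

Summing over $i$ and the first $b$ letters produces the factor

$$\chi(v)=v_k^\theta\sum_{i\le b}\frac{\theta(\theta+1)\cdots(\theta+i-1)}{i!}(1-v_k)^i .$$

The negative binomial series gives $0\le\chi\le1$. It also gives $1-\chi(v)\le\sum_{i>b}(i+1)2^{-i}\le e^{-\beta/6}$ when $v_k\ge1/2$.

Let $Z(x)$ count the labels $1,\dots,d$ among $w_{b+1},\dots,w_{b+K}$. Without the restriction $K\le b$, these counts would be independent Poisson variables with means $\rho v_y$. The effect of the restriction is bounded by

$$\sum_{K>b}e^{-\rho}\frac{(2\rho)^K}{K!}\le2^{-b}e^{3\rho}\le e^{-\beta/6}.$$

So for $f$ and $g$ as in Lemma A2 and for every $v$,

$$\Big|\sum_xP_v(x)g(Z(x))-\chi(v)f(\rho v)\Big|\le e^{-\beta/6}, \tag{A10}$$

where $\rho v$ stands for $(\rho v_1,\dots,\rho v_d)$.

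Now put

$$\xi=\sqrt{\frac{\ell'}{12\beta}},\qquad h=\frac{2\pi}\xi,\qquad G=\Big\lfloor\frac\rho{2dh}\Big\rfloor,\qquad M=G^d .$$

Since $\beta\ge\ell'>C_*k$, we have $G\ge c\sqrt{\beta\ell'}/k$. For $a\in\{1,\dots,G\}^d$, let $v^a$ be the label distribution with $v^a_y=ha_y/\rho$ for $y\le d$. Then $v_y^a\le1/(2d)$ for $y\le d$, and $v^a_k\ge1/2$.

The measure $\bar P=M^{-1}\sum_aP_{v^a}$ has total mass $\sigma\in[1-2e^{-\beta/6},1]$. Our source is

$$p(x)=\bar P(x)/\sigma,\qquad p(\cdot|x)=s(x)/\beta .$$

*An optimal encoder reproduces $p$.* Give $(a,X)$ the joint law $P_{v^a}(x)/(M\sigma)$. Given $a$, the last $b$ letters are independent with law $v^a$. Their frequencies, multiplied by $\rho/h$, estimate each $a_y$ with mean square error at most $\rho^2/(2dbh^2)\le\ell'/d$. Rounding to the nearest integer at most doubles the error. Every integer-valued $W$ satisfies $H(W)\le\mathbb EW^2+1$, as one sees by comparing with the law proportional to $e^{-j^2}$. Hence

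$$H(a|X)\le4\ell'+d\le5\ell'.$$

Let $A_0$ be the score of the codebook $(1/M,\beta v^a)_a$. Using the posterior of $a$ in the Gibbs principle, together with (A9), gives

$$-\mathbb E\log A_0\le-\mathbb E\log(\bar P/\psi)+\varepsilon H(a|X).$$

Take any optimal encoder. Put $v_t=\lambda_t/\beta$ and $P'=\sum_tq_tP_{v_t}$, which has total mass at most one. The $1/\alpha$-norm is at most the $1$-norm, so $A\le P'/\psi$. Proposition 1 gives $\mathbb E\log A\ge\mathbb E\log A_0$. Therefore

$$\sum_xp(x)\log\frac{p(x)}{P'(x)}\le\log\frac1\sigma+5\ell'e^{1-\ell'}\le4e^{-\ell'/6}.$$

After placing the missing mass of $P'$ on an extra point, Pinsker's inequality gives $\|p-P'\|_1\le3e^{-\ell'/12}$.

Let $f$ be as in Lemma A2, with $0\le f\le1$. Then $|g(Z(x))|\le(1+\xi^2)^b\le e^{\ell'/24}$. Integrating $g(Z)$ against $p$ and $P'$ and using (A10), we get

$$\Big|\sum_tq_t\chi(v_t)f(\rho v_t)-\frac1M\sum_af(ha)\Big|=O(e^{-\ell'/24}).$$

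The choice $f=1$ gives $\sum_tq_t(1-\chi(v_t))=O(e^{-\ell'/24})$. Hence, for every such $f$,

$$\sum_tq_tf(\rho v_t)\le\frac1M\sum_af(ha)+O(e^{-\ell'/24}). \tag{A11}$$

*Few clusters have little probability.* The normalized Fejér kernel

$$\Phi(z)=\Big(\frac{\sin\pi z}{G\sin(\pi z/G)}\Big)^2$$

has period $G$ and frequencies in $(-2\pi,2\pi)$. It satisfies $\sum_{j=1}^G\Phi(z-j)=1$, and $\Phi(z)\ge4/\pi^2$ for $|z|\le1/2$.

Let $S$ be a set of clusters with total probability above $1/2$. Round each point $\rho v_t/h$, $t\in S$, to a nearest integer point, and let $S'$ be the set of their residues modulo $G$. Apply (A11) to

$$f(\lambda)=\sum_{a\in S'}\prod_{y\le d}\Phi(\lambda_y/h-a_y).$$

This gives

$$\tfrac12(4/\pi^2)^d\le|S|/M+O(e^{-\ell'/24}).$$

For large $C_*$, the last term is at most $\frac14(4/\pi^2)^d$. Thus $|S|\ge\frac14(4G/\pi^2)^d\ge(c\sqrt{\beta\ell'}/k)^d$. Since $\ell'\ge k$, the theorem follows. □

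**Proof of Proposition 2.** We may assume that $b=\lfloor k/16\rfloor\ge1$. A word of length $b$ over 16 letters agrees with at most $2^b16^{b/2}=8^b$ words in at least half of the positions. A greedy choice therefore gives $M=2^b$ words, any two of which agree in fewer than half of the positions.

Identify $16b$ of the labels with pairs (position, letter). Let instance $j\in\{1,\dots,M\}$ have its label uniform on the $b$ pairs of word $j$. Since $\beta\ge2$, there is $\kappa>1$ such that, for all $i\ne j$, the vector $s(j)$ has mass at least $\kappa$ outside the support of $s(i)$. Give instance $j$ a probability $\mu_j$ proportional to $\delta^j$.

Insertion with $\gamma=s(j)$ gives $\mu_j\le eA(j)$. By (4),

$$\nu_t(j)=\frac{\mu_jp_t(j)}{q_t}\le e\,p_t(j)^\varepsilon\,e^{-D(s(j)\|\lambda_t)}. \tag{A12}$$

Suppose that a cluster $t$ contains more than one instance. Let $i$ and $j$ have the largest and second largest $\nu_t$-probabilities, and put $z=\nu_t(j)>0$. Outside the support of $s(i)$, we have $\lambda_{t,y}/\beta\le\min\{1,Mz\}$. Hence $e^{-D(s(j)\|\lambda_t)}\le k^\beta(Mz)^\kappa$, and (A12) gives $z\le ek^\beta(Mz)^\kappa$. It follows that $z\ge z_0$ for some $z_0>0$ independent of $\delta$.

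By (A12) again, $p_t(i)$ and $p_t(j)$ are at least $(z_0/e)^{1/\varepsilon}$. So the ratio

$$\frac{\mu_i}{\mu_j}=\frac{\nu_t(i)\,p_t(j)}{\nu_t(j)\,p_t(i)}$$

is bounded above and below independently of $\delta$. This is impossible for small $\delta$. For such $\delta$, every cluster contains a single instance, and $N(T)\ge M$. □

### Appendix A.4. Generalization Gap

**Proof of Theorem 5.** Every set of clusters has the form $\{h\ne h_0\}$. Hence $\mathrm{SG}_m(T)=\frac12\sum_t\mathbb E|\hat q_t-q_t|$, where $\hat q$ is the empirical distribution. The remaining estimates are standard; see also [15]. By the Cauchy–Schwarz inequality, the sum is at most $\sqrt{N(T)/m}$. Theorem 4 then gives the upper bound.

For the lower bound, take the source of Theorem 3 and write $N_*=N_{1/2}(T)\ge2$. Remove the $N_*-1$ heaviest clusters. The remaining clusters have total probability at least $1/2$, and each satisfies $q_t\le1/(2(N_*-1))\le1/N_*$.

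A centered binomial variable $W$ of variance $V$ satisfies $\mathbb EW^4\le V+3V^2$. Hölder's inequality therefore gives $\mathbb E|W|\ge V/\sqrt{1+3V}$. For each remaining cluster,

$$\mathbb E|\hat q_t-q_t|\ge c\min\big\{q_t,\sqrt{q_t/m}\big\}\ge c\,q_t\min\big\{1,\sqrt{N_*/m}\big\}.$$

Sum over these clusters and use $N_*\ge(cR)^{k-1}$. □

## References

1. Tishby, N.; Pereira, F.C.; Bialek, W. The information bottleneck method. *arXiv* **2000**, arXiv:physics/0004057.
2. Strouse, D.; Schwab, D.J. The deterministic information bottleneck. *Neural Comput.* **2017**, *29*, 1611–1630.
3. Ni, Y.; Lan, Y.; Liu, A.; Ma, Z. Elastic information bottleneck. *Mathematics* **2022**, *10*, 3352.
4. Shamir, O.; Sabato, S.; Tishby, N. Learning and generalization with the information bottleneck. *Theor. Comput. Sci.* **2010**, *411*, 2696–2711.
5. Witsenhausen, H.S.; Wyner, A.D. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory* **1975**, *21*, 493–501.
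6. Benger, E.; Asoodeh, S.; Chen, J. The cardinality bound on the information bottleneck representations is tight. *arXiv* **2023**, arXiv:2305.07000.
7. Tang, D.; Chen, J. On the cardinality of optimal representations in the binary-source information bottleneck. *arXiv* **2026**, arXiv:2610.06627.
8. Hirche, C.; Winter, A. An alphabet-size bound for the information bottleneck function. In Proceedings of the IEEE International Symposium on Information Theory, 2020; arXiv:2611.30697.
9. Rose, K. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory* **1994**, *40*, 1939–1952.
10. György, A.; Linder, T.; Chou, P.A.; Betts, B.J. Do optimal entropy-constrained quantizers have a finite or infinite number of codewords? *IEEE Trans. Inf. Theory* **2003**, *49*, 3031–3037.
11. Polyanskiy, Y.; Wu, Y. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. *arXiv* **2020**, arXiv:2008.08244.
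12. Still, S.; Bialek, W. How many clusters? An information-theoretic perspective. *Neural Comput.* **2004**, *16*, 2483–2506.
13. Zygmund, A. *Trigonometric Series*, 3rd ed.; Cambridge University Press: Cambridge, UK, 2002.
14. Ma, Y.; Wu, Y.; Yang, P. On the best approximation by finite Gaussian mixtures. *arXiv* **2024**, arXiv:2404.08913.
15. Berend, D.; Kontorovich, A. A sharp estimate of the binomial mean absolute deviation with applications. *Stat. Probab. Lett.* **2013**, *83*, 1254–1259.
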